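# Worst-Case Error of Iterated Conditional Expectations on DAGs and Regression Graphs with Log-Concave Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterated conditional expectation (ICE) algorithm of Baranyi and Bolla predicts a target from the context variables by substituting predictions for the intermediate responses. We determine how much this substitution can cost when all regression functions are known and the $d$ responses have a jointly log-concave density given the context. Over DAGs, the largest ratio between the root mean-square error of ICE and that of the best predictor is $d\log d+O(d)$. The lower bound is reached by a log-linear density on a simplex, and also on a DAG with $O(\log d)$ parents per vertex. Over regression graphs with prescribed component sizes, the largest ratio is of order $d(1+H)$, where $H$ is the entropy of the relative sizes, and it is asymptotic to $dH$ as $H\to\infty$.

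*Keywords:* graphical models, iterated conditional expectation, prediction bias, log-concave density, Knothe map

## 1. Introduction

A regression graph [2] arranges random variables into chain components $C_1,\dots,C_\ell$. The last component holds the context variables $\mathbf Z$, which are known at the time of prediction, and the others hold responses. Arrows point towards components of lower index, and dashed lines may join responses within a component. If every response component is a single vertex, the responses form a DAG.

The ICE algorithm of Baranyi and Bolla [1] regresses each response on its parents. For a new case it passes through the components in turn, replacing unobserved parents by their predictions. Their consistency theorems compare the output with the corresponding composition of exact regression functions, and they conclude that large training samples give nearly optimal predictions.

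This composition need not be the best predictor $\mathbb E(X_1\mid\mathbf Z)$ of the target $X_1$, and no improvement of the smoothers removes the difference. The two agree for Gaussian data, but without a shape restriction they can be arbitrarily far apart. For example, let the context be irrelevant, let $X_2$ be uniform on $[-1,1]$, and let $X_1=(1-|X_2|/\varepsilon)_++\varepsilon N$ with independent standard normal $N$. Then ICE predicts $1$, while $X_1$ has mean and variance $O(\varepsilon)$.

We ask how far the Gaussian guarantee extends to the usual nonparametric enlargement of the Gaussian family: the $d$ responses have a log-concave joint density given the context. In this class the ratio of the root mean-square errors is bounded, and we find its worst-case size.

- Over DAGs it is $d\log d+O(d)$ (Theorems 3.1 and 4.1).
- Over regression graphs whose response components have sizes $d_1=1,d_2,\dots,d_r$, it is $dH+O(d\log(H+2))$ and of order $d(1+H)$, where $H=\sum_k(d_k/d)\log(d/d_k)$ (Theorems 3.2 and 4.1).
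- The DAG lower bound persists when each response has only $O(\log d)$ parents (Theorem 4.2).

Among earlier results, the bias caused by substituting means into a nonlinear system is known in econometrics as deterministic prediction bias. Brown and Mariano [3] measure it against the variance in a fitted model, whereas we seek its extreme value over a class of distributions.

Geometrically, ICE cuts a density through its centroid, then cuts the section through its own centroid, and so on. Sharp inequalities are known for a single centroid, notably those of Fradelizi [4] and of Myroshnychenko, Stephen and Zhang [5]. For uniform distributions on convex bodies, the radius bound of Kannan, Lovász and Simonovits [6] limits our ratio to $d+1$. Our construction shows that no linear bound holds for general log-concave densities. It also shows that Fradelizi's factor $e^{-d}$ becomes $e^{-d\log d+O(d)}$ at the iterated centroid. We know of no earlier version of these results. Borrowed methods are credited where they are used.

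Section 2 sets up the problem. Section 3 proves the upper bounds, and Section 4 constructs the matching distributions. Section 5 applies the results to the algorithm, and Section 6 lists what remains open. The standard facts we use are stated in Appendix A.

## 2. Description of the problem

### 2.1. The ICE point

Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, be the responses. They are divided into components $C_1,\dots,C_r$ of sizes $d_1,\dots,d_r$, where $r=\ell-1$. Other members of the target's component play no role in its prediction, so we integrate them out and take $C_1=\{X_1\}$. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

**Assumption 2.1.** *For almost every $\mathbf z$, the conditional law of $\mathbf X$ given $\mathbf Z=\mathbf z$ has a log-concave density on $\mathbb R^d$.*

Fix $\mathbf z$, suppress it, and call this density $f$. Let $F_k$ be the marginal density of the responses in $C_k\cup\dots\cup C_r$, with $F_{r+1}=1$. Each $F_k$ is log-concave. The *ICE point* $\mathbf x^*$ is defined by

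$$
\mathbf x^*_{C_k}=\mathbb E\big(\mathbf X_{C_k}\mid \mathbf X_{C_{>k}}=\mathbf x^*_{C_{>k}}\big),\qquad k=r,\dots,1. \tag{1}
$$

Conditional densities always mean the normalized sections of the $F_k$. This selects the versions of the regression functions that are continuous in the interior of the support. A centroid lies in the interior of the support, so by induction (1) evaluates them only there.

Under Markov compatibility with the graph, (1) is the recursion of [1] with exact regressions on the parents. Its prediction for the target is $x_1^*$.

### 2.2. The error ratio

Put

$$
\rho(f)=\left(\frac{\mathbb E(X_1-x_1^*)^2}{\operatorname{Var}X_1}\right)^{1/2},
\qquad
A(f)=\log\frac{\sup f}{f(\mathbf x^*)} .
$$

Let $\Gamma(d_1,\dots,d_r)$ be the supremum of $\rho(f)$ over all log-concave densities, and write $\Gamma_d$ when all $d_k=1$. Every density is Markov compatible with the complete regression graph on these components. Thus $\Gamma$ is also the worst case over graphs with the given component sizes.

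## 3. Upper bounds on the error of ICE

The first lemma reduces the risk to the value of the density at the ICE point. It is the moment inequality for the generalized unimodality of Olshen and Savage [7]. For $A=0$ it gives the bound of [6].

**Lemma 3.1.** *For every log-concave density $f$ on $\mathbb R^d$, $\rho(f)\le A(f)+d+1$.*

*Proof.* Translate so that $\mathbf x^*=0$, and put $\alpha=A+d$. For $0<t\le1$,

$$
f(t\mathbf x)\ge f(\mathbf x)^tf(0)^{1-t}\ge e^{-(1-t)A}f(\mathbf x)\ge t^Af(\mathbf x).
$$

Hence $\mathbb E(X_1/t-c)^2\ge t^\alpha\,\mathbb E(X_1-c)^2$ for every real $c$, with equality at $t=1$. Write $m_i=\mathbb EX_1^i$. Differentiating at $t=1$ gives

$$
(\alpha+2)m_2-2(\alpha+1)c\,m_1+\alpha c^2\ge0\qquad\text{for all }c.
$$

The discriminant condition is $(\alpha+1)^2m_1^2\le\alpha(\alpha+2)m_2$, that is, $m_2\le(\alpha+1)^2(m_2-m_1^2)$. ∎

### 3.1. Along a DAG

Write $h(\cdot)$ for differential entropy. The next lemma is an entropy form of the "above tangent" inequality of mass transport [9], proved with Knothe's map [8]. Its case $m=0$ is the bound $h(\mathbf U)\le n-\log\sup e^{-\phi}$, see [10].

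**Lemma 3.2.** *Let $\mathbf U$ have a log-concave density $e^{-\phi}$ on $\mathbb R^n$, and let $0\le m<n$. Let $\mathbf U'$ have the law of $\mathbf U$ given $\mathbf U_{>m}=\mathbf u$, where $\mathbf u$ is interior to the support of $\mathbf U_{>m}$. Put $h_j=h(U_j\mid\mathbf U_{>j})$ and, for $j\le m$, $h_j'=h(U_j'\mid\mathbf U'_{>j})$. Then*

$$
\sum_{j=1}^m e^{h_j'-h_j}\le n+\mathbb E\phi(\mathbf U')-\mathbb E\phi(\mathbf U).
$$

*Proof.* Let $Q,Q':(0,1)^n\to\mathbb R^n$ generate $\mathbf U,\mathbf U'$ from uniform variables by conditional quantile transforms, in the order $n,\dots,1$. The coordinate $Q_j$ depends on $w_j,\dots,w_n$ and is increasing and continuously differentiable in $w_j$. Its derivative is the reciprocal of the conditional density, so $\int\log\partial_jQ_j=h_j$.

The same holds for $Q_j'$ when $j\le m$. For $j>m$ the coordinate $Q_j'$ is constant, and we put $e^{h_j'}=0$.

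Let $Q^\varepsilon=(1-\varepsilon)Q+\varepsilon Q'$ with $0<\varepsilon<1$. Substituting in one coordinate at a time gives

$$
\int e^{-\phi(Q^\varepsilon)}\prod_j\partial_jQ_j^\varepsilon\,dw\le1 .
$$

Apply Jensen's inequality, then the convexity of $\phi$ and of $(a,b)\mapsto\log((1-\varepsilon)e^a+\varepsilon e^b)$. This yields

$$
\sum_{j=1}^n\log\big((1-\varepsilon)e^{h_j}+\varepsilon e^{h_j'}\big)
\le(1-\varepsilon)\mathbb E\phi(\mathbf U)+\varepsilon\,\mathbb E\phi(\mathbf U').
$$

Subtract $\sum_jh_j=\mathbb E\phi(\mathbf U)$, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

We will apply Lemma 3.2 to every pair of stages of the iteration. The resulting system of inequalities is handled by the following lemma.

**Lemma 3.3.** *Let $b_0=0,b_1,b_2,\dots$ be real numbers with $b_i=b_d$ for $i\ge d$. Suppose that for all integers $m,s\ge1$,*

$$
\sum_{i=0}^{m-1}e^{b_{i+s}-b_i}\le m+s+\sum_{i=m}^{m+s-1}b_i . \tag{2}
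$$

*Then $b_d\le\log d+O(1)$.*

*Proof.* Put $\beta_s=\max_{0\le i\le s}b_i\ge0$. The case $m=1$ of (2), applied at an index attaining the maximum, gives $e^{\beta_s}\le(1+s)(1+\beta_s)$. Therefore

$$
\beta_s\le\log s+\log\log(s+2)+O(1). \tag{3}
$$

Let $J_m=\sum_{i<m}e^{-b_i}$, an increasing sequence with $J_1=1$. We show that it grows at least logarithmically.

If $m\le s\le M-m$, the right side of (2) is at most $s(2+\beta_M)$. By the Cauchy–Schwarz inequality,

$$
\sum_{i<m}e^{-b_i}e^{-b_{i+s}}\ge\frac{J_m^2}{s(2+\beta_M)} .
$$

Sum over these $s$. The left side becomes at most $J_m(J_M-J_m)$, so

$$
J_M\ge J_m\left(1+\frac{\log((M-m)/m)}{2+\beta_M}\right).
$$

Take $m=2^{k^2}$ and $M=2^{(k+1)^2}$ with $k\ge1$. Then $(M-m)/m\ge4^k$. By (3), $2+\beta_M\le(k^2+c_0k)\log2$ for an absolute positive integer $c_0$. Hence

$$
\frac{J_M}{J_m}\ge\frac{k+c_0+2}{k+c_0}.
$$

The product of these ratios telescopes, and $J_{2^{k^2}}$ is at least a constant times $k^2$. By monotonicity, $J_m\ge c_1(1+\log m)$ for all $m\ge1$, with an absolute $c_1>0$.

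Finally, (2) with $m=s=d$ reads $e^{b_d}J_d\le2d+db_d$. By (3) the right side is at most a constant times $d(1+\log d)$. Thus $e^{b_d}=O(d)$. ∎

**Theorem 3.1.** *If $f$ is log-concave on $\mathbb R^d$ and all components are single vertices, then $A(f)$ and $\rho(f)$ are at most $d\log d+O(d)$.*

*Proof.* To avoid boundary terms, list the coordinates of independent copies of $\mathbf X$ as $(X_j)_{j\in\mathbb Z}$, with copy $k$ in positions $kd+1,\dots,kd+d$. Extend $\mathbf x^*$ periodically.

For $j\le l$, let $h_j^l$ be the conditional entropy of $X_j$ given $X_{j+1},\dots,X_l$, computed under the law conditioned on $\mathbf X_{>l}=\mathbf x^*_{>l}$. Only the copy containing $X_j$ matters in this definition, and $h_{j+d}^{l+d}=h_j^l$. Put

$$
\gamma_i=\frac1d\sum_{j=1}^dh_j^{j+i},\qquad b_i=\gamma_0-\gamma_i .
$$

By the chain rule, $d\gamma_i=h(\mathbf X)$ for all $i\ge d$.

Let $p_j$ be the density of $X_j$ given $\mathbf X_{>j}=\mathbf x^*_{>j}$. It is log-concave with mean $x_j^*$, so Jensen's inequality gives

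$$
-\log p_j(x_j^*)\le h_j^j . \tag{4}
$$

Apply Lemma 3.2 to $\mathbf U=(X_{l-s-m+1},\dots,X_l)$ given $\mathbf X_{>l}=\mathbf x^*_{>l}$, fixing its last $s$ coordinates at their ICE values. Factorize its density into conditional densities and use (4) for the fixed coordinates. We obtain

$$
\sum_{i<m}\exp\big(h^{l-s}_{l-s-i}-h^l_{l-s-i}\big)
\le m+s+\sum_{i<s}h^{l-i}_{l-i}+\sum_{i<m}h^{l-s}_{l-s-i}-\sum_{i<m+s}h^l_{l-i},
$$

where all sums start at $i=0$. Average over $l=1,\dots,d$ and use the convexity of the exponential. The result is exactly (2), so $b_d\le\log d+O(1)$.

By (4), $-\log f(\mathbf x^*)\le d\gamma_0$. The case $m=0$ of Lemma 3.2 gives $\log\sup f\le d-d\gamma_d$. Hence $A(f)\le d+db_d$, and Lemma 3.1 completes the proof. ∎

### 3.2. Along a regression graph

Recall that $H=\sum_{k=1}^r(d_k/d)\log(d/d_k)$.

**Theorem 3.2.** *For every log-concave density $f$ on $\mathbb R^d$ and all component sizes,*

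$$
\rho(f)\le d\big(H+\log(H+2)+5\big).
$$

*Proof.* Put $\mathbf v^*=\mathbf x^*_{C_k}$, $\mathbf u^*=\mathbf x^*_{C_{>k}}$ and

$$
A_k=\log\frac{\sup F_k}{F_k(\mathbf v^*,\mathbf u^*)},\qquad A_{r+1}=0.
$$

Since $\mathbf v^*$ is the centroid of $F_k(\cdot,\mathbf u^*)$, Fradelizi's inequality (A2) gives

$$
M:=\sup_{\mathbf v}F_k(\mathbf v,\mathbf u^*)\le e^{d_k}F_k(\mathbf v^*,\mathbf u^*).
$$

For any point $(\mathbf v_0,\mathbf u_0)$ and $0<\varepsilon<1$, log-concavity gives

$$
\begin{aligned}
F_{k+1}\big((1-\varepsilon)\mathbf u_0+\varepsilon\mathbf u^*\big)
&=\varepsilon^{d_k}\int F_k\big((1-\varepsilon)(\mathbf v_0,\mathbf u_0)+\varepsilon(\mathbf v,\mathbf u^*)\big)\,d\mathbf v\\
&\ge\varepsilon^{d_k}\big(F_k(\mathbf v_0,\mathbf u_0)/M\big)^{1-\varepsilon}F_{k+1}(\mathbf u^*).
\end{aligned}
$$

Taking the supremum over $(\mathbf v_0,\mathbf u_0)$, we get

$$
(1-\varepsilon)A_k\le A_{k+1}+d_k\big(1+\log(1/\varepsilon)\big).
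$$

At step $k$ choose $\varepsilon_k=\eta d_k/d$, where $\eta=1/(H+2)$. Then $\prod_k(1-\varepsilon_k)\ge1-\eta$, and iteration yields

$$
A(f)=A_1\le\frac{d\,(1+H+\log(1/\eta))}{1-\eta}\le d\big(H+\log(H+2)+3\big).
$$

Now apply Lemma 3.1. ∎

## 4. Construction of the extremal distributions

The target will be the sum of the coordinates of a simplex. The density rewards mass in the last coordinate so strongly that the sum is concentrated near its maximum. Each step of ICE merges the last two coordinates and lowers the reward. After all the merges, the reward is gone and the predicted sum is near zero.

### 4.1. Merging the coordinates of a simplex

Put

$$
a_j=\log(1+j/32),\qquad \sigma_j=a_1+\dots+a_j,\qquad\sigma_0=0 .
$$

A *strand* of length $n$ consists of coordinates $\xi_0,\dots,\xi_n$ and parameters $\delta_1,\dots,\delta_n\in[1/4,2/3]$. Define

$$
V_l=\xi_l+\dots+\xi_n\quad(0\le l\le n),\qquad Y_l=(1-\delta_l)\xi_{l-1}-\delta_lV_l\quad(1\le l\le n).
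$$

The linear map $\boldsymbol\xi\mapsto(V_0,Y_1,\dots,Y_n)$ is invertible, since

$$
\xi_{l-1}=Y_l+\delta_lV_{l-1},\qquad V_l=(1-\delta_l)V_{l-1}-Y_l,\qquad\xi_n=V_n. \tag{5}
$$

On the subspace $Y_{l+1}=\dots=Y_n=0$, the coordinates $\xi_l,\dots,\xi_n$ are fixed positive multiples of $V_l$. There $\sum_{j\ge l}\sigma_j\xi_j=\theta_lV_l$, where

$$
\theta_n=\sigma_n,\qquad\theta_{l-1}=\delta_l\sigma_{l-1}+(1-\delta_l)\theta_l .
$$

In particular, $\sigma_l\le\theta_l\le\sigma_n$.

The gaps $g_l=\theta_l-\sigma_{l-1}$ satisfy $g_n=a_n$ and $g_{l-1}=a_{l-1}+(1-\delta_l)g_l$. Concavity of the logarithm gives $a_{l+i}\le(1+i)a_l$ for $l\ge1$. Therefore

$$
g_l\le\sum_{i\ge0}(3/4)^ia_{l+i}\le16a_l,\qquad\theta_0=(1-\delta_1)g_1\le3/8. \tag{6}
$$

**Lemma 4.1.** *Let $(\xi,\zeta)$ have density proportional to $e^{-g\xi}\psi(\xi+\zeta)$ on $\mathbb R_+^2$, where $g\ge0$ and $\psi$ is log-concave with bounded support. Then*

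$$
0\le\frac1{\mathbb E\xi}-\frac1{\mathbb E\zeta}\le g .
$$

*Proof.* Integration by parts gives

$$
\int_0^t(t-2x)e^{-gx}\,dx=g\int_0^tx(t-x)e^{-gx}\,dx .
$$

Conditioning on $\xi+\zeta=t$, we obtain $\mathbb E\zeta-\mathbb E\xi=g\,\mathbb E(\xi\zeta)$.

Since $\psi$ is log-concave, the conditional law of $\zeta$ given $\xi=x$ decreases with $x$ in the likelihood ratio order. So $\mathbb E(\zeta\mid\xi)$ is nonincreasing in $\xi$, and $0\le\mathbb E(\xi\zeta)\le\mathbb E\xi\,\mathbb E\zeta$. Divide by $\mathbb E\xi\,\mathbb E\zeta$. ∎

**Lemma 4.2.** *Let $1\le l\le n$, and let $(\xi_0,\dots,\xi_{l-1},V_l)$ have density on $\mathbb R_+^{l+1}$ proportional to*

$$
\exp\Big(\sum_{j<l}\sigma_j\xi_j+\theta_lV_l\Big)\,w(\xi_0+\dots+\xi_{l-1}+V_l),
$$

*where $w$ is log-concave and vanishes outside $[0,1]$. Then $\mathbb E\xi_j\le\mathbb EV_l$ for all $j<l$, and $\mathbb EV_l\le2\,\mathbb E\xi_{l-1}$.*

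*Proof.* By (A1), each pair $(\xi_j,V_l)$ has a density as in Lemma 4.1, with $g=\theta_l-\sigma_j$. This proves the first assertion.

Put $y=1/(a_l\,\mathbb EV_l)$. By (6), $\theta_l-\sigma_{l-1-i}\le(16+i)a_l$ for $0\le i<l$. Lemma 4.1 now gives

$$
1\ge\sum_{i=0}^{l-1}\mathbb E\xi_{l-1-i}
\ge\frac1{a_l}\sum_{i=0}^{l-1}\frac1{y+16+i}
\ge\frac1{a_l}\log\Big(1+\frac l{y+16}\Big).
$$

By the definition of $a_l$, this forces $y\ge16$. One more application of Lemma 4.1 yields

$$
\frac{\mathbb EV_l}{\mathbb E\xi_{l-1}}\le1+g_l\,\mathbb EV_l\le1+\frac{16}y\le2. \qquad ∎
$$

### 4.2. Lower bounds along DAGs and regression graphs

Let $d_{(1)}\ge\dots\ge d_{(r)}$ be the ordered component sizes, and put $L=\sum_kd_{(k)}\log k$.

**Theorem 4.1.** *For all component sizes with $d_1=1$ and $d\ge2$, there is a log-linear density $f$ on a polytope with $\rho(f)\ge L-7d$. In the DAG case the polytope is a simplex. Furthermore,*

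$$
\Gamma_d\ge d\log d-8d,\qquad
\Gamma(d_1,\dots,d_r)\ge\max\Big\{\frac d2,\ d\big(H-\log(H+2)-8\big)\Big\}.
$$

*Proof. The density.* Divide the intermediate responses into strands: strand $\nu$ takes the $\nu$th variable of each of $C_2,\dots,C_r$ that has at least $\nu$ variables. Let $n_\nu$ be its length. Its variables are the coordinates $Y_1^\nu,\dots,Y_{n_\nu}^\nu$ of Section 4.1, in increasing order of the components. All strands share the same sum $V_0^\nu=X_1$.

Let $f$ be proportional to

$$
\exp\Big(-2dX_1+\sum_\nu\sum_{j=0}^{n_\nu}\sigma_j\xi_j^\nu\Big)
\quad\text{on}\quad
D=\{X_1\le1,\ \text{all }\xi_j^\nu\ge0\}. \tag{7}
$$

The resulting law of the $\xi$'s does not depend on the $\delta$'s, which only determine the coordinates in which ICE is run. In the DAG case there is one strand, and $D$ is a simplex.

*The ICE point.* We choose the $\delta$'s for $C_r,\dots,C_2$ in turn, so that all intermediate responses are predicted as zero.

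Suppose this has been done for $C_{>k}$, and condition on $\mathbf X_{C_{>k}}=0$. The conditional law of the $\xi$'s involves only parameters already chosen. Consider a variable $Y_l$ of $C_k$. After integrating out the other strands, its strand has a density as in Lemma 4.2, with $w$ log-concave by (A1). Hence

$$
\delta_l=\frac{\mathbb E\xi_{l-1}}{\mathbb E\xi_{l-1}+\mathbb EV_l}\in[1/3,1/2]
$$

is an admissible choice, and it makes the conditional mean of $Y_l$ zero.

Given that all intermediate responses vanish, $X_1$ has density proportional to $\exp(-(2d-\sum_\nu\theta_0^\nu)x)$ on $[0,1]$. By (6) the rate is at least $d$, so

$$
x_1^*\le1/d. \tag{8}
$$

*The law of the target.* Put $\Lambda=\sum_\nu\sigma_{n_\nu}-2d$. Integrating a strand of length $n$ at $X_1=x$ gives

$$
e^{\sigma_nx}\int_{\xi_j\ge0,\ \xi_0+\dots+\xi_{n-1}\le x}
\exp\Big(-\sum_{j<n}(\sigma_n-\sigma_j)\xi_j\Big)\,d\boldsymbol\xi ,
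$$

and the integral is nondecreasing in $x$. So $T=1-X_1\ge0$ has density $e^{-\Lambda t}$ times a nonincreasing function.

If $\Lambda>0$, then $\mathbb ET\le1/\Lambda$. Also $\operatorname{Var}T\le(\mathbb ET)^2$ by (A3). Together with (8), this gives

$$
\rho(f)\ge\frac{1-1/d}{\mathbb ET}-1\ge\Lambda(1-1/d)-1. \tag{9}
$$

The final bound is trivial if $\Lambda\le0$.

*Counting.* For $k<r$, exactly $d_{(k)}$ strands have length at least $k$. Hence $\sum_\nu\log n_\nu!=L-\log r$. Since $\log n!-n\log32\le\sigma_n\le n\log d$ for $n<d$, we have

$$
L-\log d-5.5d\le\Lambda\le d\log d .
$$

Because $2\log d+1\le1.5d$, the right side of (9) is at least $L-7d$. For a DAG, $L=\log d!\ge d\log d-d$.

To pass from $L$ to $H$ we use the comparison of rank and entropy familiar from one-to-one codes [11]. Compare the probabilities $d_{(k)}/d$ with probabilities proportional to $k^{-1-\beta}$, where $\beta>0$. Gibbs' inequality gives

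$$
H\le(1+\beta)L/d+\log(1+1/\beta).
$$

Moreover $L/d\le H$, because $d_{(k)}/d\le1/k$. With $\beta=1/(H+1)$ we get $L\ge d(H-\log(H+2)-1)$.

For the bound $d/2$, take the uniform density on the cone $\{|x_j|\le x_1\le1,\ j\ge2\}$. By symmetry its ICE point is $(1/2,0,\dots,0)$. Since $X_1$ has density $d\,x^{d-1}$ on $[0,1]$,

$$
\rho^2=1+\frac{(d-1)^2(d+2)}{4d}\ge\frac{d^2}4. \qquad ∎
$$

Combining this with Section 3 gives the main result. The statement on $A$ follows from Theorem 3.1 and from Lemma 3.1 applied to (7).

**Corollary 4.1.** *For log-concave densities on $\mathbb R^d$, $d\ge2$,*

$$
\Gamma_d=d\log d+O(d),\qquad
\Gamma(d_1,\dots,d_r)=dH+O\big(d\log(H+2)\big).
$$

*The ratio $\Gamma(d_1,\dots,d_r)/(d(1+H))$ lies between two positive absolute constants. When all components are single vertices,*

$$
\inf_f\frac{f(\mathbf x^*)}{\sup f}=e^{-d\log d+O(d)} .
$$

### 4.3. Lower bound along a sparse DAG

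The simplex above is compatible with the complete DAG, but its constraints depend only exponentially weakly on distant variables. We now remove this dependence. The parameters $\delta_l$ must be chosen afresh, so that the intermediate predictions remain exactly zero.

**Theorem 4.2.** *Let $d\ge2$ and $\Delta=\lceil65\log d\rceil$. There is a log-linear density $f'$ on a polytope in $\mathbb R^d$ with*

$$
\rho(f')\ge d\log d-9d
$$

*that is Markov compatible with the DAG in which the parents of $X_j$ are the $X_i$ with $j<i\le\min(j+\Delta,d)$.*

*Proof.* Use one strand of length $n=d-1$, with $X_1=V_0$ and $X_{l+1}=Y_l$. For now let $\boldsymbol\delta\in[1/4,2/3]^n$ be arbitrary. Put $\eta=4(3/4)^\Delta$ and $\tau=6d^4\eta$. The choice of $\Delta$ ensures $\tau\le d^{-10}$.

*Truncation.* By (5), $\xi_j$ is a linear form in the $X_i$ with $i\le j+2$. For $i\le j+1$, the coefficient of $X_i$ is at most $(3/4)^{j+1-i}$ in absolute value. Delete the terms with $i\le j+1-\Delta$ and call the result $\tilde\xi_j$. It involves at most $\Delta+1$ consecutive variables, and $|\tilde\xi_j-\xi_j|\le\eta$ on $[-1,1]^d$.

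Let $f'$ be proportional to the exponential in (7) on

$$
D'=\{\mathbf x\in[-1,1]^d:\ x_1\ge0,\ \tilde\xi_j(\mathbf x)\ge-\eta\text{ for all }j\}.
$$

This density is a product of functions of at most $\Delta+1$ consecutive coordinates, so it has the required Markov property. Also $D\subset D'$, and all $\xi_j\ge-2\eta$ on $D'$.

*Comparison of the sections.* Fix $0\le l\le n$. On the subspace $\mathbf Y_{>l}=0$ use the coordinates $(\xi_0,\dots,\xi_{l-1},V_l)$. The section of $D$ is the standard simplex. The section of $D'$ contains it, and lies in the simplex where every coordinate is at least $-2d\eta$ and the sum is at most $1$.

The larger simplex is the image of the standard one under a homothety of ratio at most $1+2d^2\eta$, which moves points by at most $4d^2\eta$ in the $\ell_1$ norm. The coefficients of the exponent are at most $d^2$ in absolute value. So the integrals over the two sections differ by a factor of at most

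$$
(1+2d^2\eta)^d\,e^{4d^4\eta}\le e^\tau .
$$

The conditional laws under $f$ and $f'$ given $\mathbf Y_{>l}=0$ are therefore within $\tau$ in total variation.

*Choice of the parameters.* For $l\ge1$, consider the conditional law under $f$ given $\mathbf Y_{>l}=0$. Under it, $X_1$ has density $e^{-2dx}$ times a nondecreasing function on $[0,1]$, so $\mathbb EX_1\ge1/(4d)$. Lemma 4.2 then gives $\mathbb EV_l\ge1/(4d^2)$, and

$$
\mathbb EY_l\ge\tfrac18\,\mathbb EV_l\quad\text{if }\delta_l=\tfrac14,\qquad
\mathbb EY_l\le-\tfrac13\,\mathbb EV_l\quad\text{if }\delta_l=\tfrac23 .
$$

Since $|Y_l|\le1$ and $2\tau<1/(32d^2)$, the function

$$
\Phi_l(\boldsymbol\delta)=\mathbb E_{f'}(Y_l\mid\mathbf Y_{>l}=0)
$$

has the same signs on these two faces of the parameter cube.

Each $\Phi_l$ is continuous by dominated convergence. Indeed, the constraints and the exponent vary continuously with $\boldsymbol\delta$, and each set $\{\tilde\xi_j=-\eta\}$ is null in the subspace because $\eta\ne0$. By the Poincaré–Miranda theorem (A4), some $\boldsymbol\delta$ makes all $\Phi_l$ vanish. For this choice, ICE predicts zero for every intermediate response.

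*The target.* The sections of $D$ and $D'$ at $\mathbf Y=0$ are both $[0,1]$, so (8) still holds. We may assume $\Lambda>0$, since otherwise the claimed bound is negative. The comparison at $l=n$ gives $\mathbb E_{f'}T\le1/\Lambda+\tau$. As $\Lambda^2\tau\le1$, it follows that $1/\mathbb E_{f'}T\ge\Lambda-1$. The argument for (9) now gives

$$
\rho(f')\ge(\Lambda-1)(1-1/d)-1\ge d\log d-8d-1. \qquad ∎
$$

## 5. Application to the algorithm

Suppose that Assumption 2.1 holds and $\mathbb EX_1^2<\infty$. Applying the definition of $\Gamma$ at each context value and integrating gives

$$
\mathbb E\big(X_1-x_1^*(\mathbf Z)\big)^2\le\Gamma(d_1,\dots,d_r)^2\;\mathbb E\big(X_1-\mathbb E(X_1\mid\mathbf Z)\big)^2 .
$$

The context variables may be of any type and number. The factor $\Gamma^2$ cannot be lowered, as is seen by taking the context independent of the responses. On DAGs the worst-case ratio of mean-square errors is thus $(1+o(1))\,d^2\log^2d$.

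The lower bounds also apply to ICE computed from data. Suppose that, for almost every context value, each smoother converges in probability to its continuous regression function, uniformly in a neighbourhood of the point at which (1) evaluates it. By induction, the output converges in probability to $x_1^*(\mathbf Z)$. By Fatou's lemma, the lower limit of its mean-square error is at least that of $x_1^*(\mathbf Z)$.

In contrast, a universally consistent regression of $X_1$ directly on a Euclidean context [12] has limiting error ratio one.

## 6. Discussion

Log-concavity is enough to keep ICE within a bounded factor of the optimal error, but this factor grows faster than the number of responses. With a bounded number of chain components it is of order $d$. The additional factor $\log d$ on a DAG comes from conditioning on predicted values one coordinate at a time.

The results describe the worst case over graphs with given component sizes, and a particular graph may behave better. They are also asymptotic: with our constants, the bound $d\log d-8d$ exceeds $d/2$ only when $d$ is in the thousands.

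Two questions remain open. Theorem 4.2 uses $O(\log d)$ parents per vertex, and we have not determined the worst case for a bounded number of parents, even on a directed path. For general component sizes, we do not know whether the remainder $O(d\log(H+2))$ can be replaced by an explicit term plus $O(d)$.

## Appendix A. Background material

**(A1)** (Prékopa [13].) Integrating an integrable log-concave function over some of its variables gives a log-concave function of the others.

**(A2)** (Fradelizi [4].) If $g$ is a log-concave density on $\mathbb R^n$ with mean $\boldsymbol\mu$, then $\sup g\le e^ng(\boldsymbol\mu)$.

**(A3)** (See [14].) A nonnegative random variable $T$ with a log-concave density has an increasing hazard rate, and hence $\mathbb ET^2\le2(\mathbb ET)^2$.

**(A4)** (Poincaré–Miranda, see [15].) Let $\Phi_1,\dots,\Phi_n$ be continuous on $[a,b]^n$. If each $\Phi_l$ is nonnegative where the $l$th coordinate equals $a$ and nonpositive where it equals $b$, then the $\Phi_l$ have a common zero.
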